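\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dkl}{D_{\mathrm{KL}}}

\title{A Short Proof of the Acceptance Rate Estimates for
Kullback-Leibler Optimized pCN Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinski, Simpson, Stuart and Weber proposed building the preconditioned
Crank-Nicolson (pCN) sampler on the Gaussian closest to the target in
Kullback-Leibler divergence. For a quartic potential at temperature
$\eps$, they proved that the resulting independence sampler has
acceptance rate tending to one as $\eps\to0$. With the reference
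Gaussian instead, the rate is $O(\eps^{1/2})$, and it tends to one if
the step size is reduced to $\eps$. We give a short proof of all three
results from one observation: the potential of the target relative to
the best Gaussian is a perfect square. By Jensen's inequality the target
is then at most $e^{6\eps}$ times that Gaussian, and each estimate
follows in a few lines. The bounds obtained are explicit and cover a
range of step sizes.
\end{abstract}

\section{Introduction}

The pCN method \cite{CRSW} is a Metropolis-Hastings algorithm whose
proposal preserves a chosen Gaussian measure. In \cite{PSSW}, Pinski,
Simpson, Stuart and Weber choose this Gaussian by minimizing the
Kullback-Leibler (KL) divergence to the target. Their paper is largely
computational and has no statement labelled as a theorem. The results it
formally states and proves are Propositions A.2, A.3 and A.4, which
quantify the benefit of the method for a scalar target. We take these
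three propositions together as its main theorem, and prove them in full
by a shorter argument.

\subsection{Framework and Main Result}

For $0<\eps\le1$ the target is the probability measure on $\R$ given by
\[
\mu^\eps(dx)\propto e^{-V(x)/\eps}\,dx,\qquad V(x)=x^4+\tfrac12x^2 .
\]
Its density with respect to $N(0,s^2)$ is proportional to $e^{-\Phi_s}$,
where
\[
\Phi_s(x)=\frac{V(x)}{\eps}-\frac{x^2}{2s^2}.
\]
From a state $u$, the pCN method based on $N(0,s^2)$ with step size
$\beta\in(0,1]$ proposes
\begin{equation}\label{e:prop}
v=\sqrt{1-\beta^2}\,u+\beta s\,\xi,\qquad \xi\sim N(0,1),
\end{equation}
and accepts with probability $1\wedge e^T$, where
$T=\Phi_s(u)-\Phi_s(v)$. We write $\E$ and $\bbP$ for expectation and
probability at stationarity, that is, with $u\sim\mu^\eps$ independent
of $\xi$. The acceptance rate is $\E[1\wedge e^T]$.

Two Gaussians are compared. One is the reference measure $\mu_0=N(0,1)$.
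The other is the Gaussian $\nu$ minimizing $\Dkl(\nu\|\mu^\eps)$, which
is shown below to be unique and centered. They give Algorithms 5.1 and
5.2 of \cite{PSSW}, respectively.

\begin{theorem}[{\cite[Propositions A.2--A.4]{PSSW}}]\label{t:main}
The following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] For pCN based on $\nu$ with $\beta=1$,
$\E|T|\le18\eps+O(\eps^2)$ and $\E[1\wedge e^T]\to1$.
\item[(ii)] For pCN based on $\mu_0$ with $\beta=1$,
$\E[1\wedge e^T]=O(\eps^{1/2})$.
\item[(iii)] For pCN based on $\mu_0$ with $\beta=\eps$,
$\E|T|=O(\eps^{1/2})$ and $\E[1\wedge e^T]\to1$.
\end{enumerate}
\end{theorem}

In \cite{PSSW} the two limits appear in the equivalent form
$\lim\E[1\wedge e^T]\ge e^{-\gamma}$ for all $\gamma>0$.

\subsection{Relation to Previous Work}

The only earlier proof of Theorem \ref{t:main} known to us is the
original one \cite[Sections A.2--A.3]{PSSW}. It uses expansions in
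$\eps$ of the optimal variance, the normalizing constant, and the
second, fourth and sixth moments of $\mu^\eps$. Part (ii) is reduced to
two iterated $\chi^2$ integrals, evaluated through error functions.
Part (iii) takes a chain of Cauchy-Schwarz, Minkowski and H\"older
estimates, and the limits use \cite[Lemma B.1]{BRS}. None of these steps
is needed here. We do keep one idea from that proof: in part (ii) it
bounds $\mu^\eps$ by a multiple of $N(0,\eps)$. We bound it by a
multiple of $\nu$ itself, and use this in all three parts.

Our other tools also have precedents. Katsevich and Rigollet \cite{KR}
use the fact that KL optimality removes the first and second order
Hermite components of the relative potential. The identity
\eqref{e:square} below is the quartic case of this fact. The use of
Jensen's inequality is the standard variational lower bound on a
normalizing constant \cite[Chapter 10]{Bishop}. Symmetrizing an
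acceptance rate, as in Proposition \ref{p:large}, is a known device. See
Sherlock and Roberts \cite{SR} for the random walk Metropolis method,
and \cite[Lemma 1]{CSS}, credited there to Neal, for Hamiltonian Monte
Carlo. Brown and Jones \cite{BJ} bound acceptance probabilities through
the supremum of the proposal density, as we do in the same proposition.

Later work treats more general concentrating targets. Lu, Stuart and
Weber \cite{LSW} study the limit of the best Gaussian by
$\Gamma$-convergence. Rudolf and Sprungk \cite{RS} and Eg\'ea, Gu, Rudolf
and Sprungk \cite{EGRS} prove robustness of acceptance rates for
proposals built from Laplace approximations, drawing on Hellinger
convergence results of the kind proved in \cite{SSW}. Those results
concern different proposals, and we do not use them.

\subsection{Outline}

Section \ref{s:gauss} identifies $\nu$ and compares it with $\mu^\eps$.
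Section \ref{s:perf} deduces the three estimates and Theorem
\ref{t:main}. Section \ref{s:concl} records two further consequences.

\section{The Best Gaussian Approximation}\label{s:gauss}

We first find the equation satisfied by the optimal variance, and then
use it to complete a square.

\subsection{The Minimizer}

Up to an additive constant independent of $m$ and $s$,
\[
\Dkl\bigl(N(m,s^2)\,\|\,\mu^\eps\bigr)
=\eps^{-1}\bigl(m^4+6m^2s^2+\tfrac12m^2+3s^4+\tfrac12s^2\bigr)-\log s .
\]
For each $s>0$ this is smallest exactly at $m=0$. There its derivative
in $s$ is $(12s^4+s^2-\eps)/(\eps s)$, which changes sign once, from
negative to positive. Hence $\nu=N(0,\sigma^2)$, where
\begin{equation}\label{e:EL}
\sigma^2+12\sigma^4=\eps .
\end{equation}
In particular $\sigma^2\le\eps$.

\subsection{Comparison with the Target}

\begin{lemma}\label{l:square}
Let $\Delta(x)=\eps^{-1}(x^2-3\sigma^2)^2$. Then $\Phi_\sigma-\Delta$ is
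constant, $\E^\nu\Delta\le6\eps$, and $d\mu^\eps/d\nu\le e^{6\eps}$.
\end{lemma}

\begin{proof}
By \eqref{e:EL}, $\eps/\sigma^2=1+12\sigma^2$, so
\begin{equation}\label{e:square}
\eps\,\Phi_\sigma(x)=x^4-6\sigma^2x^2=(x^2-3\sigma^2)^2-9\sigma^4 .
\end{equation}
Next, $\E^\nu\Delta=(3-6+9)\sigma^4/\eps\le6\eps$. Finally, $\Delta\ge0$
and Jensen's inequality give
\[
\frac{d\mu^\eps}{d\nu}=\frac{e^{-\Delta}}{\E^\nu e^{-\Delta}}
\le e^{\E^\nu\Delta}\le e^{6\eps}. \qedhere
\]
\end{proof}

Let $\Et$ denote expectation when the current state is drawn from $\nu$
instead of $\mu^\eps$. Thus under $\Et$ we have $u=\sigma z$, where $z$
and $\xi$ are independent standard normals, and $v$ is still given by
\eqref{e:prop}. The conditional law of $v$ given $u$ is unchanged, so
Lemma \ref{l:square} yields
\begin{equation}\label{e:comp}
\E F(u,v)\le e^{6\eps}\,\Et F(u,v)
\qquad\text{for every measurable }F\ge0 .
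\end{equation}

\section{Analysis of the Acceptance Rates}\label{s:perf}

We treat the three samplers in the order of Theorem \ref{t:main}.
Throughout, $\eps$ and $\beta$ lie in $(0,1]$.

\begin{proposition}\label{p:opt}
For pCN based on $\nu$, $\E|T|\le12\,e^{6\eps}\eps$.
\end{proposition}

\begin{proof}
By Lemma \ref{l:square},
$|T|=|\Delta(u)-\Delta(v)|\le\Delta(u)+\Delta(v)$. Under $\Et$ both $u$
and $v$ have law $\nu$, so $\Et|T|\le12\eps$. Now apply \eqref{e:comp}.
\end{proof}

\begin{proposition}\label{p:large}
For pCN based on $\mu_0$,
$\E[1\wedge e^T]\le\frac4\pi e^{6\eps}\sqrt\eps/\beta$.
\end{proposition}

\begin{proof}
At stationarity $(u,v)$ has density $c\,e^{-\Phi_1(u)}g(u,v)$, where $c$
is a constant and $g$ is the density of a standard bivariate normal with
correlation $\sqrt{1-\beta^2}$. The acceptance rate is therefore the
integral of $c\,(e^{-\Phi_1(u)}\wedge e^{-\Phi_1(v)})\,g(u,v)$. This
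function is symmetric in $u$ and $v$, so the region $|v|<|u|$ carries
half of its integral. Given $u$, the density of $v$ is at most
$1/(\beta\sqrt{2\pi})$. Hence
\[
\E[1\wedge e^T]\le2\,\bbP\bigl(|v|<|u|\bigr)
\le\frac{4\,\E|u|}{\beta\sqrt{2\pi}} .
\]
By \eqref{e:comp},
$\E|u|\le e^{6\eps}\sigma\sqrt{2/\pi}\le e^{6\eps}\sqrt{2\eps/\pi}$.
\end{proof}

\begin{proposition}\label{p:small}
For pCN based on $\mu_0$ with $\beta\le\sqrt\eps$,
$\E|T|\le(4+128\eps)\,e^{6\eps}\beta/\sqrt\eps$.
\end{proposition}

\begin{proof}
Work under $\Et$ and put $R=|z|+|\xi|$. Since
$\sigma,\beta\le\sqrt\eps\le1$ and $1-\sqrt{1-\beta^2}\le\beta$,
\[
|u|,\,|v|\le\sqrt\eps\,R,\qquad |u-v|\le\beta R .
\]
As $|\Phi_1'(x)|\le(|x|+4|x|^3)/\eps$, the mean value theorem gives
\[
|T|\le\frac{\beta}{\sqrt\eps}\,\bigl(R^2+4\eps R^4\bigr).
\]
From $R^2\le2(z^2+\xi^2)$ we get $\Et R^2\le4$ and $\Et R^4\le32$. Now
apply \eqref{e:comp}.
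\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $\beta=1$ in Propositions \ref{p:opt} and \ref{p:large}, and
$\beta=\eps$ in Proposition \ref{p:small}. This gives the three bounds,
with $12$ in place of $18$ in (i). The two limits follow from
$1-|T|\le1\wedge e^T\le1$.
\end{proof}

\section{Conclusions}\label{s:concl}

Completing the square in \eqref{e:square} reduces all three estimates of
\cite{PSSW} to Gaussian moments of order at most four. The same argument
gives two further facts.

First, Propositions \ref{p:large} and \ref{p:small} locate the critical
step size for pCN based on $\mu_0$. The acceptance rate tends to zero if
$\beta/\sqrt\eps\to\infty$, and to one if $\beta/\sqrt\eps\to0$.

Second, Lemma \ref{l:square} controls mixing. Suppose the target density
of an independence sampler is at most $K$ times its proposal density.
Then, by \cite[Theorem 2.1]{MT}, its law after $n$ steps from any
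starting point is within $(1-1/K)^n$ of the target in total variation,
taken as the supremum over events. For the sampler in Theorem
\ref{t:main}(i) we may take $K=e^{6\eps}$, so this distance is at most
$(6\eps)^n$.

Like the original propositions, these results concern the scalar quartic
target. We make no claim about the infinite dimensional examples that
\cite{PSSW} studies numerically.

\end{document}
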